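\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{The Cost of a Prime Field in Single-Server PIR with\\ Private Coded Side Information Containing the Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-server Private Information Retrieval with Private Coded Side Information (PIR-PCSI) when the demand contributes to the side information. A server holds $K$ messages of unrestricted length over $\F_q$. A user knows one random $\F_q$-linear combination of $M$ of them, and must recover one of these $M$ without error while hiding both the demand and the support of the combination. If $q$ is a square, it is known that downloading half of the database suffices. For odd prime fields the problem has been open, apart from a few special values of $K$ and $M$.

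For every prime $p$ and every $M\ge2$, we prove that as $K\to\infty$ the minimum download per database symbol is $\frac12\log_2p+\frac14\log_2\min\{M,p^2\}$ bits, up to an absolute additive constant. For fixed $p$ and growing $M$, the fraction of the database saved in this limit is $\Theta(1/M)$, and over $\F_3$ it is $(2+o(1))/M$. Consequently, over a fixed prime field and as $M\to\infty$, the scalar-linear bound of $K-M+1$ messages holds for all protocols up to a factor $1-o(1)$, uniformly in $K$. Our protocols are non-linear. We show that the best $\F_q$-linear protocol saves a fraction of exactly $1/M$ once $K\ge M(M-1)$.
\end{abstract}

\section{Introduction}
In information-theoretic Private Information Retrieval (PIR), a user fetches a message from a database without revealing which one. With a single server this requires downloading everything~\cite{CGKS}, unless the user has side information that the server does not know~\cite{KGHES}. Heidarzadeh, Kazemi, and Sprintson~\cite{HKS} introduced \emph{PIR with Private Coded Side Information (PIR-PCSI)}. Here the side information is one random linear combination of $M$ of the $K$ messages, and its support must be hidden together with the demand. For a demand outside the support they found the capacity over large fields. For a demand inside the support, the problem called PIR-PCSI--II, they showed that the best \emph{scalar-linear} protocol over a large field downloads $K-M+1$ messages. In~\cite{HKSj} they extended this bound to all protocols when $M>(K+1)/2$, and conjectured that it always holds.

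Lu and Jafar~\cite{LJ} disproved the conjecture. When the field size $q$ is a square, interference alignment over the subfield gives download $K/2$, which is optimal for $M\le(K+1)/2$. Over $\F_2$, in contrast, they showed that the optimal download is $K(M-1)/M$. They also settled the cases $M=2$, $M=K$, and $(K,M)=(4,3)$ over all fields. They left the capacity over a general field open, expecting that most fields behave like the best ones.

In this work, we study PIR-PCSI--II over prime fields. These have no subfield on which to align, and for large databases they are the only remaining case (see Remark~\ref{rem:nonprime}).

\subsection{Main Contributions}
For every prime $p$ and every $M\ge2$, we determine the optimal download per database symbol in the limit $K\to\infty$, to within an absolute number of bits. The fraction of the database that must be downloaded is
\[
\min\Big\{1,\ \frac12+\frac14\log_pM\Big\}+O\Big(\frac1{\log p}\Big).
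\]
Thus the size of the support, which is irrelevant in this limit when $q$ is a square, governs the cost over a prime field. Each doubling of $M$ costs about a quarter of a bit per symbol, until $M$ reaches $p^2$.

Beyond that point an additive estimate says little, so we also give multiplicative ones. For fixed $p$, the saved fraction in the limit $K\to\infty$ is of order $1/M$, and for $p=3$ we find the leading constant. It follows that, over each fixed prime field, the lower bound conjectured in~\cite{HKSj} holds up to a factor $1-o(1)$ as $M\to\infty$, for all $K\ge M$. Finally, we find the exact capacity of vector-linear protocols when $K\ge M(M-1)$ or $q\ge\max\{K,3\}$. Over suitable prime fields, non-linear protocols have almost twice that rate.

The closest precedents come from interference channels. Linear alignment is known to collapse when the channel gains lie in the prime field~\cite{KJ}. Our protocols instead align interference by amplitude, an idea due to Bresler, Parekh, and Tse~\cite{BPT}. Etkin and Ordentlich~\cite{EO} used sumset inequalities to show that rational channel gains lose degrees of freedom, and~\cite{WSV} gave an entropic treatment. Bukh's inequality for sums of dilates~\cite{Bukh}, and its entropic form~\cite{GGMT}, bound the effect of multiplying a summand by $t$ by a constant multiple of $\log t$ times the doubling. A multiplicative constant cannot be afforded here. The main step of our converse is a dilation estimate with only an additive loss (Lemmas~\ref{lem:scales} and~\ref{lem:dilate}).

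\section{Problem Formulation}
Logarithms are to base $2$, $\log^+x\triangleq\log\max\{x,1\}$, and $[i]\triangleq\{1,\dots,i\}$. Fix a prime power $q$ and integers $2\le M\le K$.

A server stores independent messages $X_1,\dots,X_K$, each uniform over $\F_q^m$ and hence of entropy $L\triangleq m\log q$. The \emph{side information index set} $S$ is a uniform $M$-subset of $[K]$, and the \emph{demand index} $W$ is uniform in $S$. The coefficients $C=(C_i)_{i\in S}$ are drawn independently and uniformly from $\F_q^\times$. The user knows $W$, $S$, $C$, and the \emph{side information} $Y\triangleq\sum_{i\in S}C_iX_i$.

The user sends a query $Q$, which is a discrete random function of $(W,S,C)$. As in~\cite{HKSj,LJ}, the tuple $(W,S,C,Q)$ is independent of the messages. The server returns an answer $A$, which is a function of $Q$ and the messages. A \emph{PIR-PCSI--II protocol} must meet two conditions:
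\begin{itemize}
\item \emph{$(W,S)$-privacy:} $Q$ is independent of $(W,S)$.
\item \emph{Recoverability:} $H(X_W|A,Q,Y,W,S,C)=0$.
\end{itemize}

Let $D_q(K,M)$ be the infimum of $H(A|Q)/L$ over all $m$ and all protocols. The \emph{capacity} over $\F_q$ is $1/D_q(K,M)$. Our protocols have answers of fixed length, so measuring the download by $H(A)$, or by the length of $A$, gives the same results. The \emph{asymptotic saving} is
\[
\alpha_q(M)\triangleq\lim_{K\to\infty}\Big(1-\frac{D_q(K,M)}{K}\Big).
\]
The sequence is non-increasing (Lemma~\ref{lem:mono}). Hence the limit exists, and every lower bound on $\alpha_q(M)$ is valid for each $K\ge M$.

A protocol is \emph{linear} if, for each query, the answer is an $\F_q$-linear function of the $Km$ database symbols. This includes the scalar-linear protocols of~\cite{HKS}. We write $D_q^{\rm lin}(K,M)$ for the infimum over linear protocols.

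\section{Main Results}
Theorem~\ref{thm:gap} treats all prime fields uniformly, Theorem~\ref{thm:tail} treats large supports, and Theorem~\ref{thm:lin} treats linear protocols. After a common reduction in Section~\ref{sec:red}, they are proved in Sections~\ref{sec:gap},~\ref{sec:tail}, and~\ref{sec:lin}.

\begin{theorem}\label{thm:gap}
For every prime $p$ and every $M\ge2$,
\[
\frac14\log^+\frac{p^2}{M}-4\ \le\ \alpha_p(M)\log p\ \le\ \frac14\log^+\frac{p^2}{M}+107 .
\]
\end{theorem}

The converse extracts from any protocol a family of asymptotically independent variables, and compares the entropies of their sums at different scales (Section~\ref{sub:conv1}). The protocol places the demand and the interference at different amplitudes modulo $p$ (Section~\ref{sub:ach1}).

\begin{remark}\label{rem:nonprime}
If $p\to\infty$ and $\log_pM\to\beta\le2$, Theorem~\ref{thm:gap} gives $\alpha_p(M)\to\frac12-\frac\beta4$. By~\cite[Theorem~1]{LJ}, $\alpha_q(M)\le\frac12$ for all $q$, with equality for all $M$ if $q$ is a square. The alignment of~\cite{LJ} extends to any non-prime field, say of characteristic $p$. The additive group $\mathcal E=\{(x,x^p):x\in\F_q\}$ meets $c\,\mathcal E$ only in zero when $c\notin\F_p$, so Lemma~\ref{lem:red} applies to $\mathcal E^K$ with coefficient $c$ on the demand and $1$ elsewhere.
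\end{remark}

\begin{theorem}\label{thm:tail}
Let $p$ be a prime.
\begin{enumerate}
\item[(i)] For every $M\ge2$, $\displaystyle\alpha_p(M)\le\frac{(p-1)^2}{M-1+(p-1)^2}$.
\item[(ii)] For every $M\ge p^2$, $\displaystyle\alpha_p(M)\ge\frac{p^2}{256\,M\log p}$. Moreover, $\liminf_{M\to\infty}M\alpha_p(M)\ge p-1$.
\item[(iii)] For every $M\ge2$, $\alpha_3(M)\le2/(M+1)$. Hence $\lim_{M\to\infty}M\alpha_3(M)=2$.
\end{enumerate}
\end{theorem}

For $p=2$, part (i) is the exact value $1/M$ found in~\cite{LJ}. Part (i) also yields a bound in which $K$ need not be large compared with $M$.

\begin{corollary}\label{cor}
For every prime $p$ and every $\varepsilon\in(0,1)$ there is an $M_1$ such that
\[
D_p(K,M)\ge(1-\varepsilon)(K-M+1)\qquad\text{for all }K\ge M\ge M_1 .
\]
\end{corollary}

\begin{remark}
Suppose that $M\to\infty$ and $M/K\to0$. Over $\F_4$ the user downloads half of the database~\cite{LJ}. By Corollary~\ref{cor}, over $\F_3$, $\F_5$, or any other fixed prime field, every protocol downloads a fraction $1-o(1)$ of it.
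\end{remark}

\begin{remark}
The converses above use Ramsey's theorem, and give no practical bound on $M_1$ or on the speed of convergence in $K$. The constant $107$ has not been optimized. For $M\ge p^2$, the bounds in Theorem~\ref{thm:tail}(i) and (ii) differ by a factor $O(\log p)$, which we have not been able to remove.
\end{remark}

\begin{theorem}\label{thm:lin}
For every prime power $q$ and all $2\le M\le K$,
\[
D_q^{\rm lin}(K,M)\ge\min\{K-M+1,\ K-K/M\}.
\]
Equality holds if $K\ge M(M-1)$ or $q\ge\max\{K,3\}$.
\end{theorem}

The two rates were already known to be achievable~\cite{HKS,LJ}. The new part is the converse, which is a dimension count.

\begin{remark}
For $K\ge M(M-1)$, the best linear protocol saves a fraction $1/M$ over every field. If $M\to\infty$ and $\log_pM\to0$, Theorem~\ref{thm:gap} shows that the ratio of the capacity to the linear capacity over $\F_p$ tends to $2$ for such $K$. By Theorem~\ref{thm:tail}(ii), over every odd prime field non-linear protocols are strictly better for all large $M$ and all $K\ge M(M-1)$.
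\end{remark}

\section{Reduction to Admissible Sets}\label{sec:red}
Call a non-empty set $\cU\subseteq(\F_q^m)^K$ \emph{admissible} if, for every $M$-set $S$ and every $W\in S$, there is a vector $c^{W,S}\in(\F_q^\times)^S$ such that $u_W$ is a function of $\sum_{i\in S}c^{W,S}_iu_i$ on $\cU$.

The necessity half of the next lemma restates~\cite[Lemma~1]{HKS}. The sufficiency half combines the random multipliers of~\cite{HKS} with covering by translates, a device from index coding~\cite{AHLSW}. See~\cite{KHSK} for a related equivalence with uncoded side information.

\begin{lemma}\label{lem:red}
We have $K-D_q(K,M)=\sup\,(\log|\cU|)/L$, where the supremum is over all $m$ and all admissible sets $\cU$. The same holds for $D_q^{\rm lin}$ with admissible subspaces.
\end{lemma}

\begin{proof}
Take a protocol and fix a query of positive probability. By privacy, every $(W,S)$ produces this query with some coefficient vector. Since the messages are independent of $(W,S,C,Q)$, decoding with that vector succeeds on every database. So the set of databases that yield a given answer is admissible. The identity $H(A|Q)=KL-H(X_1,\dots,X_K|A,Q)$ now gives ``$\le$''. For a linear protocol these sets are the cosets of an admissible subspace.

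Conversely, let $\cU$ be admissible and put $\Gamma=(\F_q^m)^K$. Choosing translates at random shows that $\Gamma$ is covered by $z_1+\cU,\dots,z_T+\cU$ for some $T\le(|\Gamma|/|\cU|)\ln|\Gamma|+1$. Fix such a cover.

\textbf{Scale-and-Shift Protocol.}

\emph{Step 1:} The user sets $v_i=C_i/c_i^{W,S}$ for $i\in S$, draws the other $v_i$ independently and uniformly from $\F_q^\times$, and sends $Q=(v_1,\dots,v_K)$.

\emph{Step 2:} The server returns the first $t$ for which $u\triangleq(v_1X_1,\dots,v_KX_K)-z_t$ lies in $\cU$.

\emph{Step 3:} The user computes $Y-\sum_{i\in S}c_i^{W,S}z_{t,i}=\sum_{i\in S}c_i^{W,S}u_i$, finds $u_W$, and outputs $(u_W+z_{t,W})/v_W$.

For every $(W,S)$ the query is uniform on $(\F_q^\times)^K$, so the protocol is private. The answer has $KL-\log|\cU|+O(\log(KL))$ bits. Cartesian powers of $\cU$, viewed as sets of longer messages, are admissible, and they make the last term negligible. If $\cU$ is a subspace, we use its cosets as the cover, and the answer is linear.
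\end{proof}

\begin{lemma}\label{lem:mono}
The quantity $1-D_q(K,M)/K$ is non-increasing in $K$. For $M\ge3$, $D_q(K,M)\ge D_q(K-1,M-1)$.
\end{lemma}

\begin{proof}
If $K>M$, deleting a coordinate of an admissible set leaves an admissible set. By Han's inequality, one of these $K$ projections has size at least $|\cU|^{(K-1)/K}$. For the second claim, fix $u_K$ at its most popular value. This leaves a set of size at least $2^{-L}|\cU|$ that is admissible for $(K-1,M-1)$.
\end{proof}

\section{PIR-PCSI--II over an Arbitrary Prime Field}\label{sec:gap}

\subsection{Converse for Theorem~\ref{thm:gap}}\label{sub:conv1}
The coordinates of an admissible set may be dependent and may have different distributions. We first pass to a more regular object. Consider symbols $U_{j,s}$ for $j\in[M]$ and $s\ge1$. We call them the \emph{copies} of $U_j\triangleq U_{j,1}$. A \emph{form} is a finite $\F_p$-linear combination of these symbols.

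\begin{lemma}\label{lem:limit}
There is a function $h$ on finite lists of forms with the following properties. It is a pointwise limit of functions $H(\,\cdot\,|\Omega)/m$, computed from random variables $\Omega$ and $U_{j,s}\in\F_p^m$, and:
\begin{enumerate}
\item[(a)] It is additive over lists that use disjoint sets of symbols, and is invariant under permuting the copies of any $U_j$.
\item[(b)] For $j_1<\dots<j_k$, the value $h(t_1U_{j_1}+\dots+t_kU_{j_k})$ depends only on $(t_1,\dots,t_k)$. The common value $a\triangleq h(U_j)$ is at least $\alpha_p(M)\log p$.
\item[(c)] There are $c_1,\dots,c_{M-1}\in\F_p^\times$ with $h(U_M\,|\,U_M+\sum_{j<M}c_jU_j)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Ramsey's theorem, decorrelation by conditioning (as in~\cite{RT}), and conditionally independent copies (as in~\cite{ZY}). Put $a_0=\alpha_p(M)\log p$. Fix an integer $\nu\ge1$, and let $\varepsilon=1/\nu$ and $n=\nu M+1$.

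For any $K$, Lemmas~\ref{lem:red} and~\ref{lem:mono} give a vector $(U_1,\dots,U_K)$, uniform on an admissible set, with entropy at least $mK(a_0-\varepsilon)$. The numbers $H(U_i|U_1,\dots,U_{i-1})/m$ lie in $[0,\log p]$. Hence at least $\varepsilon K/\log p$ of them are at least $a_0-2\varepsilon$. Keep only these indices.

For each $k\le n$, color every increasing $k$-tuple of kept indices by the normalized entropies of all sets of linear combinations of its $k$ variables, rounded down to multiples of $\varepsilon$. The number of colors does not depend on $K$ or $m$. For large $K$, Ramsey's theorem gives $n$ indices on which all these colorings are constant. Relabel them $1,\dots,n$ in order.

Let $e_t=H(U_{t+1}|U_1,\dots,U_t)/m$ for $0\le t<n$, so that $e_t\ge a_0-2\varepsilon$. By telescoping, some $t\in\{0,M,\dots,(\nu-1)M\}$ has $e_t-e_{t+M}\le\varepsilon\log p$. Put $\Omega=(U_1,\dots,U_t)$. For $j\in[M]$, the constant colorings give
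\[
|H(U_{t+j}|\Omega)/m-e_t|\le\varepsilon,\qquad
e_{t+M}\le H(U_{t+M+1}|U_1,\dots,U_{t+j-1})/m\le e_{t+j-1}+\varepsilon .
\]
Rename $U_{t+1},\dots,U_{t+M}$ as $U_1,\dots,U_M$. Their normalized total correlation given $\Omega$ satisfies
\[
\tau_\nu\triangleq\frac1m\Big(\sum_jH(U_j|\Omega)-H(U_1,\dots,U_M|\Omega)\Big)\le M\varepsilon(\log p+2).
\]
They satisfy (b) up to an error $3\varepsilon$. By admissibility, they satisfy (c) exactly for some coefficients.

Choose $k_\nu\to\infty$ with $k_\nu^M\tau_\nu\to0$. For $j=1,\dots,M$ in turn, replace $U_j$ by $k_\nu$ copies that are conditionally i.i.d.\ given $\Omega$ and all the other current variables. Before this step, the total correlation is that of the other variables plus $I(U_j;\text{others}|\Omega)$. The step multiplies the second term by $k_\nu$ and leaves the first unchanged. So the final normalized total correlation is at most $k_\nu^M\tau_\nu$.

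Each step keeps the earlier copies exchangeable, and any choice of one copy for each $j$ has the original joint law with $\Omega$. Set $U_{j,s}=0$ for $s>k_\nu$. Finally, let $\nu\to\infty$ along a subsequence on which the coefficients in (c) are constant and all of the countably many normalized entropies converge.
\end{proof}

All Shannon inequalities hold for $h$, and $h(F)\le\log p$ for every form $F$. We write $F\oplus B$ for the sum of two forms after moving them onto disjoint sets of copies. By (a), it behaves as a sum of independent variables. In particular, $F\oplus F$ is different from the multiple $2F$. Define
\[
\Delta(F|B)\triangleq h(F\oplus B)-h(B).
\]
This is the mutual information between $F$ and $F\oplus B$, so it is small when the noise $B$ hides $F$. Up to a sign convention it is the Ruzsa divergence of~\cite{MK}. The rules below are elementary. Rule~\eqref{r1} is the Kaimanovich--Vershik inequality~\cite{KV}, and~\eqref{r3} contains Ruzsa's triangle inequality~\cite{Ruzsa}.

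\begin{lemma}\label{lem:rules}
For all forms and all $s,t\in\F_p$,
\begin{gather}
0\le\Delta(F|B\oplus B')\le\Delta(F|B),\label{r1}\\
\Delta(F|B)\le\Delta(F\oplus F'|B)\le\Delta(F|B)+\Delta(F'|B),\label{r2}\\
\Delta(\pm F|B)\le\Delta(F|N)+\Delta(N|B),\label{r3}\\
\Delta((s+t)F|B\oplus B')\le\Delta(sF|B)+\Delta(tF|B'),\label{r4}\\
\Delta(B|F)=\Delta(F|B)+h(B)-h(F).\label{r5}
\end{gather}
Also $\Delta(tF|tB)\le\Delta(F|B)$, with equality if $t\ne0$.
\end{lemma}

\begin{proof}
Place the forms on disjoint copies. Rule~\eqref{r1} is data processing. Rule~\eqref{r2} follows from~\eqref{r1} and the identity $\Delta(F\oplus F'|B)=\Delta(F|B)+\Delta(F'|F\oplus B)$. The same identity gives $\Delta(F|B)\le\Delta(N\oplus F|B)\le\Delta(N|B)+\Delta(F|N)$, which is~\eqref{r3} with the plus sign. The minus sign follows from
\[
h(F+N)+h(B+N)\ge h(B-F,\,B+N)\ge h(B-F)+h(B+N|F,B)=h(B-F)+h(N).
\]
By data processing, the left side of~\eqref{r4} is at most the mutual information between $F$ and the pair $(sF+B,\,tF+B')$. This equals $h(sF+B,\,tF+B')-h(B)-h(B')$, which is at most the right side. The remaining claims follow from the definition.
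\end{proof}

Let $X\triangleq U_M$ represent the demand. Put $Z_j\triangleq c_jU_j$ and $Z_I\triangleq\bigoplus_{i\in I}Z_i$, with $Z_\emptyset=0$. Let $P_k\triangleq X\oplus\dots\oplus X$ be the sum of $k$ copies of $X$. By Lemma~\ref{lem:limit}(c) and~\eqref{r1}, for every $I\subseteq[M-1]$,
\begin{equation}\label{eq:dec}
\Delta(X|Z_I)=a,\qquad\text{and hence}\qquad h(Z_I)\le\log p-a .
\end{equation}
By Lemma~\ref{lem:limit}(b),
\begin{equation}\label{eq:twin}
\Delta(c_jX|Z_I)=\Delta(Z_j|Z_I)\qquad\text{whenever }I\subseteq[j-1].
\end{equation}
We will also use the telescoping identity
\begin{equation}\label{eq:chain}
h(Z_I)=\sum_{j\in I}\Delta(Z_j|Z_{I\cap[j-1]}).
\end{equation}

The plan is as follows. If the entropy of the interference grows by half a bit per doubling of the number of terms, then~\eqref{eq:dec} already gives the converse. If it grows more slowly, we show that the interference hides a large part of every multiple of $c_jX$, for a suitable $j$. Over a prime field, $X$ is one of the integer multiples of $c_jX$.

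Let $n=4^\Lambda\le M-1$ and $Z\triangleq Z_{[n]}$. Define
\[
\rho(F)\triangleq\inf_N\,[\Delta(F|N)+\Delta(N|Z)],
\]
where $N$ ranges over all forms. Rules~\eqref{r2}--\eqref{r4} give
\begin{equation}\label{eq:rho}
\Delta(\pm F|Z)\le\rho(F),\qquad
\rho((s+t)F)\le\rho(sF)+\rho(tF),\qquad
\rho(F)\le\Delta(F|B)+\rho(B).
\end{equation}
For $0\le s\le2\Lambda$, divide $[n]$ into consecutive \emph{blocks} of length $2^s$. Let $G'_s$ be the average of $h(Z_I)$ over these blocks, and let $G''_s$ be its average over all $2^s$-subsets $I$ of $[n]$. Put $G_s=(G'_s+G''_s)/2$. These three sequences are non-decreasing. Denote their increments from $s-1$ to $s$ by $\gamma'_s$, $\gamma''_s$, and $\gamma_s$.

The next lemma is an entropic version of the fact that a sum of $k$ terms is $\sqrt k$ times wider than one term.

\begin{lemma}\label{lem:scales}
Let $X,Z_1,\dots,Z_n$, with $n=4^\Lambda$, be any forms that satisfy~\eqref{eq:twin} for some $c_1,\dots,c_n\in\F_p^\times$.
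\begin{enumerate}
\item[(i)] For $1\le s\le2\Lambda$, $h(P_{2^s})\le G_s+8\gamma_s$.
\item[(ii)] For $0\le\lambda<\Lambda$, there is a $j\in[n]$ such that, for all integers $0\le t\le2^{\Lambda-\lambda}$,
\[
\rho(tc_jP_{4^\lambda})\le8\,\frac{G_{2\Lambda}-G_{2\lambda}}{\Lambda-\lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two estimates. Let $I$ be a uniform block of length $2^s$, with left half $I_0$ and right half $I_1$, and let $j$ be uniform in $I_1$. By~\eqref{r1}, \eqref{eq:twin}, and~\eqref{eq:chain},
\[
\sum_{j\in I_1}\Delta(c_jX|Z_I)\le h(Z_I)-h(Z_{I_0})\le2h(Z_I)-h(Z_{I_0})-h(Z_{I_1}).
\]
The right side has mean $2\gamma'_s$, so
\begin{equation}\label{eq:f1}
2^s\,\E\,\Delta(c_jX|Z_I)\le4\gamma'_s .
\end{equation}

Next, let $\phi(k)$ be the average of $h(Z_R)$ over $k$-subsets $R$ of $[n]$. The increment $\phi(k)-\phi(k-1)$ is the mean of $\Delta(Z_i|Z_{R'})$, where $i$ is uniform and $R'$ is a uniform $(k-1)$-subset of $[n]\setminus\{i\}$. By~\eqref{r1}, $\phi$ is concave. Let $R$ be a uniform $2^s$-subset, independent of $i$. Deleting $i$ from $R$ if it is present, and a uniform element otherwise, produces such a set $R'$. Hence
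\begin{equation}\label{eq:f2}
2^s\,\E\,\Delta(Z_i|Z_R)\le2^s\big(\phi(2^s)-\phi(2^s-1)\big)\le2\gamma''_s .
\end{equation}

\emph{Proof of (i).} By~\eqref{r2},
\[
h(P_{2^s})=h(c_jP_{2^s})\le h(Z_I)+2^s\Delta(c_jX|Z_I),\qquad
h(Z_I)\le h(Z_R)+\sum_{i\in I}\Delta(Z_i|Z_R).
\]
Take means, with $R$ independent of $I$. This gives $h(P_{2^s})\le G'_s+4\gamma'_s$ and $G'_s\le G''_s+2\gamma''_s$. The second inequality says that $G'_s\le G_s+\gamma''_s$. Thus $h(P_{2^s})\le G_s+4\gamma'_s+\gamma''_s\le G_s+8\gamma_s$.

\emph{Proof of (ii).} Put $w=\Lambda-\lambda$. As $d$ runs through $[w]$, the indices $s=2\lambda+d$ and $s'=\Lambda+\lambda+d$ cover $\{2\lambda+1,\dots,2\Lambda\}$ exactly once. Fix $d$ with
\[
\gamma_s+\gamma_{s'}\le(G_{2\Lambda}-G_{2\lambda})/w .
\]
Let $k=2^d$ and $T=2^{w-d}$. Then $k4^\lambda=2^s$ and $n/T=kT2^s=2^{s'}$.

Draw $I$ and $j$ as in~\eqref{eq:f1}. Any integer $0\le t\le2^w$ can be written as $t_1+\dots+t_k$ with integers $0\le t_l\le T$. Put $N=\bigoplus_{l=1}^kt_lZ_I$. By~\eqref{r4} and~\eqref{r2},
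\[
\Delta(tc_jP_{4^\lambda}|N)\le k\,\Delta(c_jP_{4^\lambda}|Z_I)\le2^s\Delta(c_jX|Z_I).
\]
Now split $[n]$ uniformly at random into $T$ sets $R_1,\dots,R_T$ of size $2^{s'}$. Write $t_l$ as a sum of $T$ zeros and ones. Then~\eqref{r4} gives $\Delta(t_lZ_i|Z)\le\sum_{e=1}^T\Delta(Z_i|Z_{R_e})$. Averaging over the partition and using~\eqref{r2},
\[
\Delta(N|Z)\le kT\sum_{i\in I}\E_R\,\Delta(Z_i|Z_R),
\]
where $R$ is a uniform $2^{s'}$-subset. The right sides of the last two displays do not depend on $t$. By~\eqref{eq:f1}, and by~\eqref{eq:f2} at level $s'$, their sum has mean at most $4\gamma'_s+2\gamma''_{s'}\le8(\gamma_s+\gamma_{s'})$. Some choice of $(I,j)$ does at least as well as the mean.
\end{proof}

Put $g(z)\triangleq h(P_{4^z})$. Condition~\eqref{eq:twin} holds trivially if every $Z_j$ is $X$ and every $c_j$ is $1$. In that case Lemma~\ref{lem:scales}(ii) and~\eqref{eq:rho} give, for integers $0\le x<z$,
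\begin{equation}\label{eq:iid}
\Delta(tP_{4^x}|P_{4^z})\le8\,\frac{g(z)-g(x)}{z-x}\qquad(0\le t\le2^{z-x}).
\end{equation}
We now extend this to larger multipliers and to fractions. As in~\cite{Bukh}, we expand the multiplier in digits. The base is chosen so that the errors at the digits are paid for by the slow growth of $g$.

\begin{lemma}\label{lem:dilate}
Let $p$ be odd, suppose that $g(\lambda)-g(0)\le\lambda-32$, and put $P=P_{4^\lambda}$. Then, for integers $t,u,b$,
\begin{align}
\Delta(tX|P)&\le8&&(0\le t\le2^\lambda),\label{d1}\\
\Delta((u/b)X|P)&\le\log b+17&&(0\le u<b<p),\label{d2}\\
\Delta(2^\lambda tX|P)&\le\log^+t+41&&(t\ge0).\label{d3}
\end{align}
\end{lemma}

\begin{proof}
Inequality~\eqref{d1} is immediate from~\eqref{eq:iid}. Let $x$ be the largest integer in $[0,\lambda]$ with $g(x)-g(0)\ge x$. Put $w=\lambda-x$ and $V=P_{4^x}$. Since $g$ is non-decreasing, the choice of $x$ gives
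\begin{equation}\label{eq:window}
0\le g(\lambda)-g(x)\le w-32,\qquad g(z)-g(x)\le z-x\quad(x<z\le\lambda),
\end{equation}
and also $g(x)\le g(x+1)\le g(0)+x+1$. By~\eqref{eq:iid},
\begin{equation}\label{eq:digit}
\Delta(tV|P_{4^z})\le8\qquad(x<z\le\lambda,\ \ 0\le t\le2^{z-x}),
\end{equation}
and $\Delta(2^xX|V)\le16$ if $x\ge1$.

We claim that, for integers $\beta\ge1$ and $0\le u,b<2^\beta$ with $p\nmid b$,
\begin{equation}\label{eq:frac}
\Delta(uV|bV)\le\beta+16 .
\end{equation}
Write $\beta=w_1+\dots+w_J$ with $w_1=\dots=w_{J-1}=w$ and $1\le w_J\le w$. Put
\[
N_i=P_{4^{x+w_i}},\qquad N=\bigoplus_{i=1}^J2^{(i-1)w}N_i .
\]
Expanding $t$ in base $2^w$ and applying~\eqref{r4} and~\eqref{eq:digit} gives $\Delta(tV|N)\le8J$ for $0\le t<2^\beta$.

To bound $h(N)$, add its terms in order. By~\eqref{r1}, term $i\ge2$ raises the entropy by at most
\[
\Delta(2^wN_i|N_{i-1})\le\Delta(N_i|V)+\Delta(2^wV|N_{i-1})\le h(N_i)-h(V)+16 .
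\]
The first step is~\eqref{r3}, and the second uses~\eqref{r5} and~\eqref{eq:digit}. By~\eqref{eq:window}, $\sum_i(h(N_i)-h(V))\le\beta-32(J-1)$. Therefore $h(N)-h(V)\le\beta-16(J-1)$. Rules~\eqref{r3} and~\eqref{r5} now give
\[
\Delta(uV|bV)\le\Delta(uV|N)+\Delta(bV|N)+h(N)-h(V)\le16J+\beta-16(J-1),
\]
which is~\eqref{eq:frac}.

For~\eqref{d2}, note that $X$ is a summand of $V$ and $V$ is a summand of $P$. So $\Delta(uX|bP)\le\Delta(uV|bV)$ by~\eqref{r1} and~\eqref{r2}, and we apply~\eqref{eq:frac} with $\beta=\lfloor\log b\rfloor+1$.

For~\eqref{d3} we may assume that $t\ge1$. Applying~\eqref{r3} along the chain $2^\lambda tX,\ 2^wtV,\ 2^wV,\ P$ gives
\[
\Delta(2^\lambda tX|P)\le\Delta(2^xX|V)+\Delta(tV|V)+\Delta(2^wV|P)\le16+(\log t+17)+8 .
\]
If $x=0$, the first two members of the chain coincide, and the first term is omitted.
\end{proof}

\begin{lemma}\label{lem:conv1}
For every prime $p$ and every $M\ge2$, $a\le\frac14\log^+(p^2/M)+107$.
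\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest integer with $4^\Lambda\le\min\{M-1,p^2\}$. Then $\Lambda\ge\frac12\log\min\{M,p^2\}-1$, so it suffices to prove
\begin{equation}\label{eq:goal}
a\le\tfrac12(\log p-\Lambda)+106 .
\end{equation}

\emph{Case (i): $h(Z)-a>\Lambda-38$.} Then~\eqref{eq:dec} gives $2a<\log p-\Lambda+38$, and~\eqref{eq:goal} follows.

\emph{Case (ii): $h(Z)-a\le\Lambda-38$.} Then $\Lambda\ge38$, so $p$ is odd. We first choose a scale. Put $\Psi(s)=G_s-a-s/2$. We have $\Psi(0)=0$, $\Psi(2\Lambda)\le-38$, and $\Psi(s)\ge\Psi(s-1)-\frac12$. Let $s$ be the first index with $\Psi(s)\le-37$, so that $\gamma_s<\frac12$. Put $\lambda=\lfloor s/2\rfloor$ and $P=P_{4^\lambda}$. By Lemma~\ref{lem:scales}(i),
\[
g(\lambda)\le h(P_{2^s})\le G_s+4\le a+s/2-33\le g(0)+\lambda-32 ,
\]
so Lemma~\ref{lem:dilate} applies.

Since $2\lambda\in\{s-1,s\}$, we have $\Psi(2\lambda)>-38\ge\Psi(2\Lambda)$. Hence $\lambda<\Lambda$ and $G_{2\Lambda}-G_{2\lambda}\le\Lambda-\lambda$. Lemma~\ref{lem:scales}(ii) gives a $j$ with $\rho(tc_jP)\le8$ for $0\le t\le2^{\Lambda-\lambda}$. By~\eqref{eq:rho}, for these $t$ and all $\kappa\in\F_p$,
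\begin{equation}\label{eq:term}
\rho(t\kappa c_jX)\le\Delta(\kappa X|P)+8 .
\end{equation}

Next we write $1/c_j$ as a fraction with small terms. Put $r=2^\Lambda\le p$ and $b_0=\lfloor\sqrt{p/r}\rfloor$. Two of the residues $i/c_j$, $0\le i\le b_0$, are within cyclic distance $p/(b_0+1)<\sqrt{pr}$ of each other. So $1/c_j=\pm v/b$ in $\F_p$, for integers $1\le b\le\sqrt{p/r}$ and $0\le v<\sqrt{pr}$. Repeated division with remainder gives
\[
\frac vb=2^{\Lambda-\lambda}\cdot(2^\lambda t_1)+t_2\cdot2^\lambda+1\cdot t_3+1\cdot\frac ub ,
\]
with non-negative integers $t_1$, $t_2<2^{\Lambda-\lambda}$, $t_3<2^\lambda$, and $u<b$. Since $bt_1\le v/r$, we have $b\max\{t_1,1\}\le\sqrt{p/r}$.

Each of the four terms has the form $t\cdot\kappa$ required in~\eqref{eq:term}. By~\eqref{eq:dec}, \eqref{eq:rho}, and~\eqref{d1}--\eqref{d3},
\begin{align*}
a=\Delta(X|Z)\le\rho\big((v/b)c_jX\big)
&\le4\cdot8+(\log^+t_1+41)+8+8+(\log b+17)\\
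&\le\tfrac12\log(p/r)+106 .
\end{align*}
This is~\eqref{eq:goal}.
\end{proof}

Since $\alpha_p(M)\log p\le a$, Lemma~\ref{lem:conv1} proves the upper bound in Theorem~\ref{thm:gap}.

\subsection{Achievability for Theorem~\ref{thm:gap}}\label{sub:ach1}
We build admissible sets for the Scale-and-Shift protocol from channel codes.

\begin{lemma}\label{lem:code}
Let $\xi_1,\dots,\xi_M$ be i.i.d.\ non-constant random variables in $\F_p$, let $c\in\F_p^\times$, and put $y=c\xi_1+\xi_2+\dots+\xi_M$. Then
\[
\alpha_p(M)\ge\frac{I(\xi_1;y)}{H(y)}\ge\frac{I(\xi_1;y)}{\log p}.
\]
\end{lemma}

\begin{proof}
Fix $K\ge M$, $\varepsilon>0$, and a rate $0<R<I(\xi_1;y)$. For each $i\in[K]$, draw an independent codebook of $2^{\lfloor nR\rfloor}$ words of length $n$, with i.i.d.\ symbols distributed as $\xi_1$. Draw also a uniform linear map $\Phi:\F_p^n\to\F_p^m$, where $m=\lceil n(H(y)+\varepsilon)/\log p\rceil$. Choose one index uniformly in each codebook, and let $x_1,\dots,x_K$ be the chosen words.

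Fix $(W,S)$. The vector $y^n=cx_W+\sum_{i\in S\setminus\{W\}}x_i$ has i.i.d.\ symbols distributed as $y$. With probability tending to $1$, it is typical and no other typical vector has the same image under $\Phi$. It is then determined by
\[
\Phi y^n=c\,\Phi x_W+\sum_{i\in S\setminus\{W\}}\Phi x_i .
\]
Moreover, $y^n$ is the output of the memoryless channel $\xi_1\to y$ on input $x_W$, with noise independent of codebook $W$. By the random coding theorem, the index of $x_W$ can be decoded from $y^n$ with probability tending to $1$.

There are finitely many pairs $(W,S)$. So for large $n$ we can fix the codebooks and $\Phi$ so that all decoders succeed on at least half of the index tuples. Let $\cU$ be the set of vectors $(\Phi x_1,\dots,\Phi x_K)$ arising from these tuples. It is admissible. Distinct tuples give distinct vectors, because the decoders recover every index. Thus $\log|\cU|\ge K\lfloor nR\rfloor-1$. Apply Lemma~\ref{lem:red}, and let $n\to\infty$, $R\to I(\xi_1;y)$, and $\varepsilon\to0$.
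\end{proof}

\begin{lemma}
For every prime $p$ and every $M\ge2$, $\alpha_p(M)\log p\ge\frac14\log^+(p^2/M)-4$.
\end{lemma}

\begin{proof}
Let $b=\lfloor(p^2/M)^{1/4}\rfloor$. The claim is trivial if $b\le1$, so assume that $b\ge2$. Take $\xi_i$ uniform on $\{0,\dots,b-1\}$ and $c=\lfloor p/b\rfloor\ge p/(2b)$. Let $z=\xi_2+\dots+\xi_M$, computed in the integers, and let $\bar z$ be its mean. Put $e=\lfloor(z-\bar z)/c+\frac12\rfloor$.

Given $e$, the value $z$ lies in a known set of $c$ consecutive integers. Since $bc\le p$, the pair $(y,e)$ determines $\xi_1$. Also $|e|\le2|z-\bar z|/c$, so
\[
\E\,e^2\le\frac{4}{c^2}\cdot\frac{Mb^2}{12}\le\frac{4Mb^4}{3p^2}\le\frac43 .
\]
The maximum-entropy bound for integer variables gives $H(e)\le\frac12\log\big(2\pi\mathrm{e}(\frac43+\frac1{12})\big)<3$. Hence $I(\xi_1;y)\ge\log b-3\ge\frac14\log(p^2/M)-4$, and Lemma~\ref{lem:code} completes the proof.
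\end{proof}

\section{PIR-PCSI--II with a Large Support}\label{sec:tail}

\subsection{Converse for Theorem~\ref{thm:tail}}
We keep the notation $X$, $Z_j$, $c_j$, and $a$ of Section~\ref{sub:conv1}. The next lemma proves the upper bounds in Theorem~\ref{thm:tail}.

\begin{lemma}
For every prime $p$, $(M-1)a\le(p-1)^2(\log p-a)$. For $p=3$, $(M-1)a\le2(\log3-a)$.
\end{lemma}

\begin{proof}
Assign each element of $[M-1]$ independently and uniformly to one of $p-1$ classes $R_1,\dots,R_{p-1}$. For each $j$, we have $X=t\,c_jX$ for an integer $1\le t\le p-1$. By~\eqref{eq:dec}, \eqref{r4}, \eqref{r1}, and~\eqref{eq:twin},
\[
a\le\sum_{l=1}^{p-1}\Delta(c_jX|Z_{R_l})\le\sum_{l=1}^{p-1}\Delta(Z_j|Z_{R_l\cap[j-1]}).
\]
So $\E\,\Delta(Z_j|Z_{R_1\cap[j-1]})\ge a/(p-1)$. The event $j\in R_1$ has probability $1/(p-1)$ and is independent of $R_1\cap[j-1]$. Thus~\eqref{eq:chain} gives $\E\,h(Z_{R_1})\ge(M-1)a/(p-1)^2$. The first claim follows from~\eqref{eq:dec}.

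Now let $p=3$, and let $\mathcal J=\{j_1<\dots<j_k\}$ be the set of indices with $c_j=-1$. By Lemma~\ref{lem:limit}(b), $\Delta(-X|Z_I)$ takes the same value $\delta_l$ for all $l$-subsets $I$ of $\mathcal J$. By~\eqref{eq:twin} and~\eqref{eq:chain}, $\delta_0+\dots+\delta_{k-1}=h(Z_{\mathcal J})$.

If $c_j=1$, then $a=\Delta(X|Z_{[j-1]})=\Delta(Z_j|Z_{[j-1]})$. If $j=j_l$, we use $X=2(-X)$ and~\eqref{r4} to get
\[
a=\Delta\big(X\,\big|\,Z_{[j-1]}\oplus Z_{\{j_{l+1},\dots,j_k\}}\big)\le\Delta(Z_j|Z_{[j-1]})+\delta_{k-l}.
\]
Summing over $j\in[M-1]$ gives $(M-1)a\le h(Z_{[M-1]})+h(Z_{\mathcal J})\le2(\log3-a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:tail}(i), there is an $M_0$ with $\alpha_p(M_0)<\varepsilon$. Choose $K_0\ge M_0$ so that $D_p(K',M_0)\ge(1-\varepsilon)K'$ for all $K'\ge K_0$. Put $M_1=K_0+2$, and let $K\ge M\ge M_1$.

If $K-M\ge K_0$, Lemma~\ref{lem:mono} gives
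\[
D_p(K,M)\ge D_p(K-M+M_0,M_0)\ge(1-\varepsilon)(K-M+1).
\]
Otherwise $K\le2M-2$, where the bound $K-M+1$ is due to~\cite[Theorem~2]{HKSj}. We include a short proof. For each $W\in[M-1]$, take $S=[M-1]\cup\{i_W\}$, where the indices $i_W$ lie in and cover $\{M,\dots,K\}$. On an admissible set, the corresponding $M-1$ sums determine $u_1,\dots,u_{M-1}$, and then all other coordinates. So $\log|\cU|\le(M-1)L$, and Lemma~\ref{lem:red} applies.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:tail}}
We apply Lemma~\ref{lem:code} with sparse symbols. Let $\xi_i=1$ with probability $\theta$, and $\xi_i=0$ otherwise. Writing $\mathrm{KL}$ for relative entropy,
\begin{equation}\label{eq:kl}
I(\xi_1;y)\ge\theta\,\mathrm{KL}(\mathbb P_{y|\xi_1=1}\,\|\,\mathbb P_y).
\end{equation}

\begin{lemma}
If $M\ge p^2$, then $\alpha_p(M)\log p\ge p^2/(256M)$. For fixed $p$, $\liminf_{M\to\infty}M\alpha_p(M)\ge p-1$.
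\end{lemma}

\begin{proof}
Take $c=\lfloor p/2\rfloor\ge p/3$ and $\theta=c^2/(16M)\le1/64$. The integer sum $z=\xi_2+\dots+\xi_M$ has variance at most $c^2/16$. So it is at distance less than $c/2$ from its mean with probability at least $3/4$. Let $\mathcal B$ be the set of residues of the integers in that range. Since $2c\le p$, the sets $\mathcal B$ and $\mathcal B+c$ are disjoint.

The event $y\in\mathcal B+c$ therefore has probability at least $3/4$ given $\xi_1=1$, and at most $1/4+1/64$ unconditionally. By Pinsker's inequality, the relative entropy in~\eqref{eq:kl} exceeds $2/3$. Thus $I(\xi_1;y)\ge2\theta/3\ge p^2/(216M)$, which gives the first claim.

For the second claim, take $c=-1$ and $\theta=\mu/M$, with $\mu>0$ fixed. As $M\to\infty$, the law of $y$ tends to the law $\pi_\mu$ of a Poisson variable of mean $\mu$ reduced modulo $p$, which has full support. The law of $y$ given $\xi_1=1$ tends to the shift $\pi'_\mu$ of $\pi_\mu$ by $-1$. Lemma~\ref{lem:code} and~\eqref{eq:kl} give
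\[
\liminf_{M\to\infty}M\alpha_p(M)\ge\frac{\mu\,\mathrm{KL}(\pi'_\mu\|\pi_\mu)}{H(\pi_\mu)} .
\]
As $\mu\to0$, we have $\pi_\mu(k)\sim\mu^k/k!$ for $0\le k<p$, and $\pi'_\mu$ concentrates at $p-1$. So the numerator is asymptotic to $(p-1)\mu\log(1/\mu)$, and the denominator to $\mu\log(1/\mu)$.
\end{proof}

\section{Linear PIR-PCSI--II Protocols}\label{sec:lin}

\subsection{Converse for Theorem~\ref{thm:lin}}
By Lemma~\ref{lem:red}, it suffices to prove the following.

\begin{lemma}
Every admissible subspace $\cU\subseteq(\F_q^m)^K$ has dimension at most $m\max\{M-1,K/M\}$.
\end{lemma}

\begin{proof}
Let $\cU_I$ be the projection of $\cU$ on the coordinates in $I$. Let $\eta(k)$ be the average of $(\dim\cU_I)/m$ over $k$-sets $I$. By submodularity, $\eta$ is concave. Put $\delta=\eta(M)-\eta(M-1)$.

Fix $S$. For $i\in S$, let
\[
E_i=\{u_i:\ u\in\cU,\ u_l=0\text{ for all }l\in S\setminus\{i\}\}.
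\]
Then $\dim E_i=\dim\cU_S-\dim\cU_{S\setminus\{i\}}$, which has average $m\delta$, and $\prod_{i\in S}E_i\subseteq\cU_S$.

The sum of the spaces $E_i$ is direct. Indeed, suppose that $\sum_ie_i=0$ with $e_i\in E_i$, and let $W\in S$. The vector $(e_i/c_i^{W,S})_{i\in S}$ lies in $\cU_S$ and has the same weighted sum as the zero vector. Admissibility gives $e_W=0$.

For $W\in S$, admissibility also gives a linear map $\sum_ic_i^{W,S}u_i\mapsto u_W$ from a subspace of $\F_q^m$ onto $\cU_{\{W\}}$. Its kernel contains $E_i$ for every $i\ne W$. Hence
\[
\dim\cU_{\{W\}}+\sum_{i\in S\setminus\{W\}}\dim E_i\le m .
\]
Averaging over $(W,S)$ gives $\eta(1)\le1-(M-1)\delta$. Since $\delta\le\eta(1)$, we get $0\le\delta\le1/M$. By concavity,
\[
\eta(K)\le(M-1)\eta(1)+(K-M+1)\delta\le(M-1)\big(1-(M-1)\delta\big)+(K-M+1)\delta .
\]
The right side is affine in $\delta$. It equals $M-1$ at $\delta=0$ and $K/M$ at $\delta=1/M$.
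\end{proof}

\subsection{Achievability for Theorem~\ref{thm:lin}}
We describe admissible subspaces that give the two known rates.

Suppose that $q\ge\max\{K,3\}$. Let $\cU\subseteq\F_q^K$ be a Reed--Solomon code of dimension $M-1$. Each $M$-set $S$ is the support of a parity check $c'$. Replace $c'_W$ by a different non-zero value $c_W$, and keep the other entries. The weighted sum then equals $(c_W-c'_W)u_W$ on $\cU$. So $\cU$ is admissible, and the download is $K-M+1$. This is the protocol of~\cite{HKS}.

Over any $\F_q$, choose distinct elements $\omega_1,\dots,\omega_K$ in an extension field $\mathbb K$, and take the message space to be $\mathbb K^M$. Any $M$ of the lines $\mathbb K\cdot(1,\omega_i,\dots,\omega_i^{M-1})$ are independent. So the product of these $K$ lines is admissible, and the download is $K-K/M$, as in~\cite{LJ}. This is at most $K-M+1$ exactly when $K\ge M(M-1)$, which completes the proof of Theorem~\ref{thm:lin}.

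\end{document}
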